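\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large How far admissibility can be weakened in the\\[3pt]
$H^{\infty}$-control problem for parabolic systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. Marinoschi solved the state feedback $H^\infty$-control problem for parabolic systems by a Riccati equation, assuming that $\|B_2^*e^{A^*t}\|$ is integrable near $t=0$. For stabilizable self-adjoint systems with compact resolvent and one control, we find the necessary and sufficient condition on $B_2$ for this synthesis to hold for all bounded detectable observations. The condition is of Menshov--Rademacher type, remains sufficient for finitely many controls, and follows from $\|(\mu-A)^{-1}B_2\|=O((\log\log\mu)^{-1/2})$. The exponent $1/2$ cannot be lowered, as we show for a heat equation with a nonlocal observation, controlled through the pole of a logarithmically corrected Hardy potential. Without self-adjointness, the synthesis can already fail when $\|B_2^*e^{A^*t}\|=O(t^{-1}|\log t|^{-\alpha})$, for any given $\alpha<1$.

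\section{Introduction}

In the state-space approach to $H^\infty$-control, the disturbance $w$ in a system $y'=Ay+B_1w+B_2u$ is attenuated by the feedback $u=-B_2^*Py$, where $P$ solves an algebraic Riccati equation. When $B_2$ takes values only in $(D(A^*))'$, some restriction on its unboundedness is imposed to obtain a closed-loop semigroup on the state space. In the hyperbolic case this is $L^2$-admissibility \cite{Barbu}. For analytic semigroups the standard assumption is that $(\omega-A)^{-\theta}B_2$ is bounded for some $\theta<1$, see \cite{LT}; the Hamiltonian approach of \cite{Wyss} has the same strict inequality. Marinoschi \cite[Theorem 3.1]{M1} went beyond all these powers, with the hypothesis
\begin{equation}\label{L1}
\int_0^1\|B_2^*e^{A^*t}\|_{\Lin(H,U)}\,dt<\infty ,
\end{equation}
and applied her theorem to heat equations with Hardy potentials. The sequels treat convection and the critical Hardy constant \cite{CMR}, and the construction and approximation of $P$ for bounded $B_2$ \cite{M2,M3}. The theory of well-posed systems \cite{Mik,St,WW} applies to very unbounded control operators, but it gives the closed loop on a space for which $B_2$ is $L^2$-admissible. For the systems studied here that space is larger than the given one. We know of no necessary condition on $B_2$ for the synthesis to hold in the given state space.

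In this paper we ask how far \eqref{L1} can be weakened. Analyticity alone gives $\|B_2^*e^{A^*t}\|=O(1/t)$, so one might expect that no hypothesis is needed. We show that one is needed, even for a single control, and that the answer depends on whether $A$ is self-adjoint.

Suppose that $A$ is self-adjoint with compact resolvent and that there are finitely many controls, as in all the applications in \cite{M1}. Then \eqref{L1} can be replaced by a much weaker condition, expressed by the norm which governs the almost everywhere convergence of orthogonal series. For one control this condition is also necessary, if all bounded observations are allowed. It holds when
\begin{equation}\label{LL}
\|(\mu-A)^{-1}B_2\|_{\Lin(U,H)}=O\big((\log\log\mu)^{-1/2}\big),\qquad \mu\to+\infty,
\end{equation}
and it is equivalent to \eqref{LL} if $\|B_2^*e^{At}\|=O(t^{-1}|\log t|^{-\delta})$ for some $\delta>0$. For general analytic semigroups there is much less room. Condition \eqref{L1} says that $t\|B_2^*e^{A^*t}\|\in L^1((0,1),dt/t)$, and we show that $L^1$ cannot be replaced by $L^p$ for any $p>1$. All results include the case $B_1=0$, that is, the linear quadratic regulator.

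Several tools are borrowed. We write the Riccati equation in the Lur'e form of Opmeer and Staffans (see \cite{Op}), and compute the gain on eigenvectors from a spectral factor, in the manner of \cite{CW}. The link between triangular truncation and orthogonal series comes from \cite{KP,Ben}, and the use of conditional bases to construct analytic semigroups from \cite{BC}.

Section \ref{Prel} formulates the problem, and Section \ref{Main} contains the main result. In Section \ref{Local} we show that for the Hardy operators and local observations of \cite{M1}, with finitely many controls, \eqref{L1} can simply be dropped. Section \ref{Pole} presents a family of Hardy potentials which crosses the thresholds of the main result. The non-self-adjoint example is in Section \ref{Nonsa}.

\section{Statement of the problem and preliminaries}\label{Prel}

Let $H,W,Z$ be real Hilbert spaces, complexified when resolvents are used, and let $U=\R^m$. Given $\gamma>0$, we consider
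\begin{equation}\label{sys}
y'=Ay+B_1w+B_2u,\qquad z=C_1y+D_1u,\qquad y(0)=y_0 .
\end{equation}
For a feedback $u=Fy$, let $G_F:L^2(\R_+;W)\to L^2(\R_+;Z)$ be the map $w\mapsto z$ with $y_0=0$. We keep the following assumptions of \cite[Theorem 3.1]{M1}, the first being in force throughout.

\begin{itemize}
\item[$(h_1)$] $A$ generates a compact analytic semigroup on $H$, and $B_1\in\Lin(W,H)$, $B_2\in\Lin(U,(D(A^*))')$, $C_1\in\Lin(H,Z)$, $D_1\in\Lin(U,Z)$.
\item[$(h_2)$] $A+K_0C_1$ generates an exponentially stable semigroup for some $K_0\in\Lin(Z,H)$.
\item[$(h_3)$] $D_1^*D_1=I$ and $D_1^*C_1=0$.
\item[$(h_4)$] There is $F\in\Lin(H,U)$ such that $A+B_2F$ generates an exponentially stable analytic semigroup on $H$ and $\|G_F\|<\gamma$.
\end{itemize}
The extension of $A$ to a map $H\to(D(A^*))'$ is also denoted by $A$. We put
\[
Q=C_1^*C_1,\qquad \Lambda_P^1=A-B_2B_2^*P,\qquad \Lambda_P=\Lambda_P^1+\gamma^{-2}B_1B_1^*P .
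\]

\begin{definition}\label{def}\rm
An \emph{algebraic solution} consists of $P=P^*\ge0$ in $\Lin(H)$ and a subspace $\X\subset H$ such that $P\X\subset D(A^*)$, $\Lambda_P\X\subset H$,
\begin{equation}\label{ARE}
A^*Py+P\Lambda_Py+Qy=0\quad\text{for all }y\in\X,
\end{equation}
and $\mu-\Lambda_P^1:\X\to H$ is bijective when $\re\mu$ is large. It has \emph{bounded gain} if $|B_2^*Py|\le C\|y\|_H$ on $\X$. It is a \emph{synthesis} if $\Lambda_P$ and $\Lambda^1_P$, with domain $\X$, generate exponentially stable $C_0$-semigroups on $H$ and $\|G_{-B_2^*P}\|<\gamma$.
\end{definition}

Here $G_{-B_2^*P}$ is defined on $C_c^1(\R_+;W)$ and extended by continuity. For a synthesis, $\X$ is a Hilbert space in the graph norm, and \eqref{ARE} gives $P\in\Lin(\X,D(A^*))$. Thus the conclusion of the direct part of \cite[Theorem 3.1]{M1} is precisely that a synthesis exists. Its hypotheses are $(h_1)$--$(h_4)$, \eqref{L1} and
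\begin{equation}\label{strong}
\int_0^\infty|B_2^*e^{(A+K_0C_1)^*t}y|\,dt\le C\|y\|_H,\qquad y\in H .
\end{equation}

\textit{Notation.} The letters $C,c$ denote positive constants which may depend on the system and on $P$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. We fix $\omega\ge0$ such that $e^{-tL}$ is exponentially stable, where $L=\omega-A$, and set
\[
\Phi=L^{-1}B_2\in\Lin(U,H),\qquad \Phi_\mu=(\mu+L)^{-1}B_2=L(\mu+L)^{-1}\Phi\quad(\re\mu\ge0).
\]
Since $\dim U<\infty$, we have $\|\Phi_\mu\|\to0$ as $\mu\to+\infty$. If $m=1$, we regard $\Phi$ and $\Phi_\mu$ as vectors. We shall use Datko's theorem: a $C_0$-semigroup all of whose orbits are square integrable is exponentially stable.

\textit{Orthogonal series.} For a finitely supported real sequence $a=(a_j)_{j\ge0}$, let
\begin{equation}\label{Mdef}
\M(a)=\sup_T\Big\|\max_k\Big|\sum_{j\ge k}a_jT\delta_j\Big|\Big\|_{L^2(0,1)},
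\end{equation}
where $(\delta_j)$ is the standard basis of $\ell^2$ and $T$ runs over the contractions $\ell^2\to L^2(0,1)$. Dilating $T$ to an isometry shows that the supremum is unchanged if $(T\delta_j)$ is required to be orthonormal. The norm $\M$ is monotone in each $|a_j|$ and satisfies $\M(a)\le\|a\|_{\ell^1}$. Placing two systems on the two halves of $(0,1)$ gives
\begin{equation}\label{super}
\M(a+b)^2\ge\M(a)^2+\M(b)^2\quad\text{if $a,b$ have disjoint supports.}
\end{equation}
The Menshov--Rademacher inequality and Menshov's example (see \cite{KS}) state that
\begin{equation}\label{MR}
\M(a)^2\le C\sum_j a_j^2\log^2(j+2),\qquad \M(\mathbf 1_{[0,R)})\ge c\sqrt R\,\log R .
\end{equation}

\section{The main result}\label{Main}

In this section $A$ is self-adjoint, except in Lemma \ref{factor}, and $\omega$ is chosen so that $L\ge I$. Let $E_k$, $k\ge0$, be the spectral projection of $L$ for $[2^k,2^{k+1})$. We write $E_{<n}$, $E_{\ge n}$ and $E_{[k,n)}$ for the corresponding sums, and define
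\[
a_k=\|E_k\Phi\|_\HS,\qquad \tau_n=\Big(\sum_{k\ge n}a_k^2\Big)^{1/2},\qquad M_n=\M(a\mathbf 1_{[0,n)}).
\]
The hypothesis which replaces \eqref{L1} is
\begin{equation}\label{M}
\sup_n\tau_nM_n<\infty .
\end{equation}
To compare the two, note that $e^{At}B_2=e^{\omega t}Le^{-tL}\Phi$, so
\begin{equation}\label{at}
a_k\le Ct\|B_2^*e^{At}\|\quad\text{for }2^{-k-1}\le t\le2^{-k}.
\end{equation}
Hence \eqref{L1} implies $a\in\ell^1$, and then $M_n$ itself is bounded.

\begin{theorem}\label{main}
Let $A$ be self-adjoint, let $U=\R^m$ and assume $(h_1)$.

{\rm(a)} If \eqref{M} holds, then a synthesis exists whenever $(h_2)$--$(h_4)$ hold, and its two semigroups are analytic.

{\rm(b)} If $m=1$ and \eqref{M} fails, there is a compact $Y=Y^*$, $\|Y\|=1$, with the following property. If
\begin{equation}\label{weight}
C_1^*C_1=I+\varepsilon Y,\qquad 0<\varepsilon<1,
\end{equation}
then, for any $B_1$ and $\gamma$, there is no algebraic solution for which $\Lambda_P$ or $\Lambda_P^1$ generates a $C_0$-semigroup on $H$. In particular, there is no synthesis.

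{\rm(c)} If $\sup_nM_n<\infty$, every algebraic solution has bounded gain. Otherwise there is a compact $Y=Y^*$, $\|Y\|=1$, such that under \eqref{weight} no algebraic solution has bounded gain.
\end{theorem}

The weights \eqref{weight} are realized by $Z=H\times U$, $C_1y=((I+\varepsilon Y)^{1/2}y,0)$ and $D_1u=(0,u)$. Then $(h_3)$ holds, and so does $(h_2)$, since $C_1$ is left invertible. If some bounded $F$ stabilizes the system as in $(h_4)$, then $(h_4)$ holds for large $\gamma$. For such systems with one control, \eqref{M} is therefore necessary and sufficient for a synthesis to exist for all data satisfying $(h_1)$--$(h_4)$. By a theorem of Tandori \cite{Tan}, the condition in (c) means that $\sum a_k\phi_k$ converges almost everywhere for every orthonormal system $(\phi_k)$.

\begin{corollary}\label{cor}
Condition \eqref{LL} implies \eqref{M}. If $\|B_2^*e^{At}\|=O(t^{-1}|\log t|^{-\delta})$ as $t\to0$ for some $\delta>0$, the two conditions are equivalent.
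\end{corollary}

We begin the proof of Theorem \ref{main} by solving the differential game in a larger state space, where no admissibility is needed. This step is in the spirit of \cite{Mik,St}; we give a direct argument.

\begin{lemma}\label{exist}
Under $(h_1)$--$(h_4)$ there is an algebraic solution with the following property: if
\begin{equation}\label{sect}
\|(\mu-\Lambda_P^1)^{-1}\|_{\Lin(H)}\le C/|\mu|\quad\text{for large }\re\mu,
\end{equation}
then it is a synthesis with analytic semigroups.
\end{lemma}

\begin{proof}
Let $H_s=D(L^s)$ for $s>0$, let $H_{-s}$ be its dual, and write $L^2(\cdot)$ for $L^2(\R_+;\cdot)$. The elements of $\mathbb Y=L^2(H)\cap W^{1,2}(\R_+;H_{-1})$ are continuous with values in $H_{-1/2}$. Expansion in eigenvectors shows that
\begin{equation}\label{v}
v'+Lv=f,\qquad v(0)=y_0
\end{equation}
has a unique solution in $\mathbb Y$, depending continuously on $(f,y_0)\in L^2(H_{-1})\times H_{-1/2}$. For $\xi=(y,u,w)\in\mathbb Y\times L^2(U)\times L^2(W)$, define
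\begin{align*}
\mathcal E\xi&=(y'-Ay-B_1w-B_2u,\ y(0)),\\
J(\xi,\tilde\xi)&=\int_0^\infty\big\{(Qy,\tilde y)+(u,\tilde u)-\gamma^2(w,\tilde w)\big\}dt .
\end{align*}
The bounded operator $\mathcal E$ maps onto $L^2(H_{-1})\times H_{-1/2}$. Indeed, if $v$ solves \eqref{v} and $r'=(A+B_2F)r+\omega v$, $r(0)=0$, then $\mathcal E(v+r,Fr,0)=(f,y_0)$.

On $\ker\mathcal E$ the norm is equivalent to the $L^2$-norm of $(y,u,w)$. This kernel is the topological direct sum of $\mathcal T_+=\{\xi\in\ker\mathcal E:w=0\}$ and the space $\mathcal T_-$ of trajectories generated by $u=Fy$ from $y_0=0$. By $(h_3)$ and $(h_4)$, $-J$ is coercive on $\mathcal T_-$. For $\xi\in\mathcal T_+$, solve \eqref{v} with the data $(B_2u,0)$. Then $r=y-v$ satisfies
\[
r'=(A+K_0C_1)r+\omega v-K_0C_1(y-v),\qquad r(0)=0 .
\]
By $(h_2)$ we get $\|y\|_{L^2}\le C(\|C_1y\|_{L^2}+\|u\|_{L^2})$, so $J$ is coercive on $\mathcal T_+$. Consequently
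\[
J(\xi_++\xi_-,\xi_+-\xi_-)\ge c\|\xi_++\xi_-\|^2,\qquad \xi_\pm\in\mathcal T_\pm .
\]
By the Lax--Milgram lemma, for each $y_0\in H_{-1/2}$ there is a unique $\xi$ such that $\mathcal E\xi=(0,y_0)$ and $J(\xi,\cdot)$ vanishes on $\ker\mathcal E$. It depends continuously on $y_0$.

Since $\mathcal E$ is onto, the last condition is equivalent to $J(\xi,\cdot)=\mathcal E^*(p,p_0)$ for some $(p,p_0)\in L^2(H_1)\times H_{1/2}$, which is unique and depends continuously on $\xi$. Written out, this identity is
\begin{equation}\label{ham}
p'=-Ap-Qy,\qquad u=-B_2^*p,\qquad w=\gamma^{-2}B_1^*p,\qquad p(0)=p_0 .
\end{equation}
Put $Py_0=p_0$. Then $P\in\Lin(H_{-1/2},H_{1/2})$ and $J(\xi,\tilde\xi)=\langle\tilde y_0,Py_0\rangle$ whenever $\mathcal E\tilde\xi=(0,\tilde y_0)$. Hence $P$ is symmetric. If $\eta\in\mathcal T_-$ has the disturbance $-w$, then
\[
0\le J(\xi+\eta,\xi+\eta)=J(\xi,\xi)+J(\eta,\eta)\le\langle y_0,Py_0\rangle,
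\]
so $P\ge0$.

By uniqueness and translation invariance, $p(t)=Py(t)$, and $y_0\mapsto y(t)$ is a $C_0$-semigroup on $H_{-1/2}$. It is exponentially stable by Datko's theorem. Let $\Lambda$ be its generator. Every element of $D(\Lambda)$ has the form $\hat y=\int_0^\infty e^{-t}y(t)dt$, so $\hat y\in H$ and $P\hat y=\hat p\in H_1$. The Laplace transforms of \eqref{sys} and \eqref{ham} give
\[
\Lambda\hat y=\Lambda_P\hat y,\qquad AP\hat y+P\Lambda\hat y+Q\hat y=0 .
\]
Take $\X=\{y\in D(\Lambda):\Lambda y\in H\}$. Since $B_1B_1^*P\in\Lin(H_{-1/2},H)$, the operator $\Lambda-\gamma^{-2}B_1B_1^*P$ is also a generator on $H_{-1/2}$, and its part in $H$ is $\Lambda^1_P$ with domain $\X$. Thus $(P,\X)$ is an algebraic solution.

Assume \eqref{sect}. As $H$ is reflexive, $\X$ is then dense, and $\Lambda_P^1$ generates an analytic semigroup on $H$. So does its bounded perturbation $\Lambda_P$. The spectrum of $\Lambda_P$ is contained in that of $\Lambda$, hence $e^{t\Lambda_P}$ is exponentially stable. Let $y'=\Lambda_P^1y+B_1w$ with $y_0\in\X$ and $w\in C_c^1(\R_+;W)$, and put $\tilde w=w-\gamma^{-2}B_1^*Py$. By \eqref{ARE},
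\[
\frac d{dt}(Py,y)+\|C_1y\|^2+|B_2^*Py|^2=\gamma^2\|w\|^2-\gamma^2\|\tilde w\|^2 .
\]
Moreover, $y'=\Lambda_Py+B_1\tilde w$. Therefore
\[
\|z\|_{L^2}^2+\gamma^2\|\tilde w\|_{L^2}^2\le\gamma^2\|w\|_{L^2}^2+(Py_0,y_0),\qquad \|y\|_{L^2}\le C(\|y_0\|+\|\tilde w\|_{L^2}).
\]
For $w=0$ we obtain $\|y\|_{L^2}\le C\|y_0\|$, so $e^{t\Lambda_P^1}$ is exponentially stable. For $y_0=0$ we obtain $\|w\|_{L^2}\le C\|\tilde w\|_{L^2}$, so $\|G_{-B_2^*P}\|<\gamma$.
\end{proof}

It remains to decide when \eqref{sect} holds. The operator $B_2^*P$ need not be defined on the eigenvectors of $A$, and the next lemma provides a substitute $K$ for it.

\begin{lemma}\label{factor}
Let $A$ be as in $(h_1)$, not necessarily self-adjoint. Let $(P,\X)$ be an algebraic solution and $Q_P=Q+2\omega P+\gamma^{-2}PB_1B_1^*P$. There are $K\in\Lin(D(A),U)$ and $m\times m$ matrices $S(\mu)$, continuous in $\re\mu>0$ and real for real $\mu$, such that
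\begin{align}
&|Ky|^2=(Q_Py,y)-2(Ly,Py),\qquad y\in D(A),\label{K}\\
&(Py,y)\le C\int_0^\infty\|e^{-tL}y\|^2dt,\qquad y\in H,\label{Psmall}\\
&\|S(\mu)^{-1}\|\le1\ \ (\re\mu>0),\qquad \|S(\mu)\|\le C\ \ (\mu>0),\label{S}\\
&S(\lambda)^*Ke=\Phi_\lambda^*Q_Pe\qquad\text{if }Le=\lambda e,\ \lambda>0,\label{eig}
\end{align}
and, for large $\re\mu$,
\begin{equation}\label{res}
(\mu+\omega-\Lambda_P^1)^{-1}=(\mu+L)^{-1}-\Phi_\mu S(\mu)^{-1}K(\mu+L)^{-1}.
\end{equation}
The gain is bounded if and only if $|Ky|\le C\|y\|_H$ on $D(A)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the space of pairs $\xi=(y,u)\in H\times U$ with $\dot y:=-Ly+B_2u\in H$, and define on it
\[
q(\xi_1,\xi_2)=(\dot y_1,Py_2)+(Py_1,\dot y_2)+(Q_Py_1,y_2)+(u_1,u_2).
\]
Let $\mathcal N=\{(y,-B_2^*Py):y\in\X\}\subset\mathcal G$. For $\xi_1\in\mathcal N$ and $\xi_2\in\mathcal G$, \eqref{ARE} gives
\[
q(\xi_1,\xi_2)=(P\dot y_1-L^*Py_1+Q_Py_1,y_2)+(B_2^*Py_1+u_1,u_2)=0 .
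\]
The map $\xi\mapsto\mu y-\dot y$ has the kernel $\mathcal G_\mu=\{(\Phi_\mu u,u):u\in U\}$. On $\mathcal N$ it equals $(\mu+\omega-\Lambda_P^1)y$, so $\mathcal G$ is the direct sum of $\mathcal N$ and $\mathcal G_\mu$ for large real $\mu$. For $\re\mu>0$ and $\xi=(\Phi_\mu u,u)$ we have
\begin{equation}\label{qpos}
q(\xi,\xi)=|u|^2+\big((Q_P+2(\re\mu)P)\Phi_\mu u,\Phi_\mu u\big)\ge|u|^2 .
\end{equation}
Thus $q$ induces a scalar product on the $m$-dimensional space $\mathcal G/\mathcal N$. Hence there is a real linear map $\mathcal K:\mathcal G\to U$, with kernel $\mathcal N$, such that $q(\xi_1,\xi_2)=(\mathcal K\xi_1,\mathcal K\xi_2)$. Define
\[
Ky=\mathcal K(y,0),\qquad S(\mu)u=\mathcal K(\Phi_\mu u,u).
\]
This gives \eqref{K} and $K\in\Lin(D(A),U)$. The function $S$ is continuous because $S(\mu)-S(\nu)=(\nu-\mu)K(\mu+L)^{-1}\Phi_\nu$.

By \eqref{K}, the derivative of $(Pe^{-tL}y,e^{-tL}y)$ is at least $-\|Q_P\|\|e^{-tL}y\|^2$, which proves \eqref{Psmall}. For $\mu>0$, analyticity gives $\|e^{-tL}\Phi_\mu\|\le C\min\{1,(\mu t)^{-1}\}$. Hence $\mu(P\Phi_\mu u,\Phi_\mu u)\le C|u|^2$, and both bounds in \eqref{S} follow from \eqref{qpos}. If $Le=\lambda e$, the two terms containing $\dot y$ in $q((e,0),(\Phi_\lambda u,u))$ cancel. What remains is $(Ke,S(\lambda)u)=(Q_Pe,\Phi_\lambda u)$, which is \eqref{eig}.

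Finally, every $(y,u)\in\mathcal G$ has the form $y=v+\Phi_\mu u$ with $v\in D(A)$, and then $\mu y-\dot y=(\mu+L)v$. It belongs to $\mathcal N$ if and only if $S(\mu)u=-Kv$. This proves \eqref{res}. For real $\mu>0$ it also shows that, on $\mathcal N$,
\[
|u|\le|Kv|\le C|u|,\qquad \|y-v\|\le\|\Phi_\mu\|\,|u|,
\]
while $v$ ranges over all of $D(A)$. Since $\|\Phi_\mu\|\to0$, taking $\mu$ large proves the last assertion.
\end{proof}

We now eliminate $P$ from the problem. For $Y\in\Lin(H)$, set
\[
\Theta_n(Y)=\Big(\sum_{k<n}\|E_kYE_{[k,n)}\Phi\|_\HS^2\Big)^{1/2}.
\]
Each $\Theta_n$ is a continuous seminorm, and $\Theta_n(I)\le\tau_0$.

\begin{lemma}\label{crit}
Let $(P,\X)$ be any algebraic solution.

{\rm(i)} If $\sup_n\tau_n\Theta_n(Q)<\infty$, then \eqref{sect} holds.

{\rm(ii)} If $m=1$ and $\mu(\mu-\Lambda_P^1)^{-1}$ is bounded in $\Lin(H)$ as $\mu\to+\infty$, then $\sup_n\tau_n\Theta_n(Q)<\infty$.

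{\rm(iii)} The gain is bounded if and only if $\sup_n\Theta_n(Q)<\infty$.
\end{lemma}

\begin{proof}
Let $\kappa_n=\|KE_{<n}\|_\HS$. We claim that
\begin{equation}\label{kappa}
c\,\Theta_n(Q)-C\le\kappa_n\le\Theta_n(Q)+C .
\end{equation}
Take an orthonormal basis with $Le_i=\lambda_ie_i$. By \eqref{S} and \eqref{eig},
\begin{equation}\label{kappa2}
\kappa_n\le\Big(\sum_{\lambda_i<2^n}|\Phi_{\lambda_i}^*Q_Pe_i|^2\Big)^{1/2}\le C\kappa_n .
\end{equation}
For $\lambda\in I_k=[2^k,2^{k+1})$, let $\Psi_k(\lambda)=\Phi_\lambda-E_{\ge k}\Phi$. The spectral theorem gives
\[
\|\Psi_k(\lambda)\|_\HS+\lambda\|\Psi_k'(\lambda)\|_\HS\le Cb_k,\qquad b_k^2=\sum_j4^{-|j-k|}a_j^2 .
\]
Write $\Psi_k(\lambda_i)=\Psi_k(2^k)+\int_{2^k}^{\lambda_i}\Psi_k'(\lambda)d\lambda$. The inequalities of Minkowski and Bessel yield
\[
\Big(\sum_{\lambda_i\in I_k}|\Psi_k(\lambda_i)^*Q_Pe_i|^2\Big)^{1/2}\le\|Q_P\Psi_k(2^k)\|_\HS+\int_{I_k}\|Q_P\Psi_k'(\lambda)\|_\HS\,d\lambda\le Cb_k .
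\]
Since $b\in\ell^2$, the middle term of \eqref{kappa2} differs by $O(1)$ from
\[
\Big(\sum_{k<n}\|E_kQ_PE_{\ge k}\Phi\|_\HS^2\Big)^{1/2}.
\]
This in turn differs from $\Theta_n(Q_P)$ by at most $\|Q_PE_{\ge n}\Phi\|_\HS\le C$. By \eqref{Psmall} we have $P\le CL^{-1}$, so $\|E_k(Q_P-Q)\|\le C\|E_kP\|\le C2^{-k/2}$. Hence $\Theta_n(Q_P-Q)\le C$. This proves \eqref{kappa}, and (iii) follows from Lemma \ref{factor}.

The bound $P\le CL^{-1}$ also gives $|(Ly,Py)|\le C\|L^{1/2}y\|\|L^{-1/2}y\|$. So $\|KE_k\|\le C$ by \eqref{K}, and $\kappa_n\le\kappa_j+C(n-j)$ for $j\le n$. If $\re\mu>0$ and $2^n\le|\mu|<2^{n+1}$, then
\[
\|\Phi_\mu\|\le2\sum_{j\le n}2^{j-n}\tau_j,\qquad \|\mu K(\mu+L)^{-1}\|\le\kappa_n+C\sum_{k\ge n}2^{n-k}.
\]
Their product is at most $C\sum_{j\le n}2^{j-n}\tau_j(\kappa_j+1+n-j)$. It is bounded if $\tau_j\kappa_j$ is, so (i) follows from \eqref{S}, \eqref{res} and \eqref{kappa}.

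If $m=1$, the last operator in \eqref{res} has rank at most one, and its norm is the product of the norms of its three factors $\Phi_\mu$, $S(\mu)^{-1}$ and $K(\mu+L)^{-1}$. For $\mu=2^n$ these are at least $\tau_n/2$, $c$ and $\kappa_n/(2\mu)$, respectively. This proves (ii).
\end{proof}

\begin{lemma}\label{trunc}
For all $Y\in\Lin(H)$ we have $\Theta_n(Y)\le\sqrt m\,\|Y\|M_n$. If $m=1$, the supremum of $\Theta_n(Y)$ over the self-adjoint $Y$ of finite rank with $\|Y\|\le2$ is at least $(M_n-\tau_0)/2$. For general $m$ it is at least $(M_n/m-\tau_0)/2$.
\end{lemma}

\begin{proof}
In this proof the normalization of a zero vector is zero. Let $\varphi$ be a column of $\Phi$ and put $g_j=E_j\varphi/a_j$, with $g_j=0$ if $a_j=0$. These vectors are orthogonal and of norm at most $1$. Let $h_k$ be the normalization of $E_kYE_{[k,n)}\varphi$, and let $\psi_k$ be $L^2$-normalized indicators of disjoint subintervals of $(0,1)$. Define
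\[
T\delta_j=\sum_{k<n}(Yg_j,h_k)\psi_k ,
\]
so that $\|T\|\le\|Y\|$. On the support of $\psi_k$, the sum $\sum_{k\le j<n}a_jT\delta_j$ equals $\|E_kYE_{[k,n)}\varphi\|\psi_k$. Hence $\sum_{k<n}\|E_kYE_{[k,n)}\varphi\|^2\le\|Y\|^2M_n^2$, and summing over the columns gives the upper bound.

For the lower bound, let first $m=1$. List in increasing order the indices $j<n$ with $a_j\ne0$. Omit the first one and distribute the others alternately into two sets. One of them, say $I$, satisfies $\M(a\mathbf 1_I)\ge(M_n-\tau_0)/2$. For $k\in I$, let $k^-$ be its predecessor in the full list. The indices $k^-$ are distinct and lie outside $I$.

Given a contraction $T$, put $f_k=\sum_{j\in I,\,j\ge k}a_jT\delta_j$ for $k\in I$. Partition $(0,1)$ into sets $\Sigma_k$ on which $|f_k|=\max_l|f_l|$, and let now $\psi_k$ be the normalization of $\mathbf 1_{\Sigma_k}f_k$. The operator
\[
Y_0y=\sum_{j,k\in I}(T\delta_j,\psi_k)(y,g_j)\,g_{k^-}
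\]
is a contraction, and $E_{k^-}Y_0^*=0$. For $Y=Y_0+Y_0^*$ we therefore have
\[
E_{k^-}YE_{[k^-,n)}\Phi=(f_k,\psi_k)g_{k^-}.
\]
It follows that $\Theta_n(Y)\ge\|\max_k|f_k|\|_{L^2}$, and we take the supremum over $T$.

For general $m$, the triangle inequality and monotonicity of $\M$ provide a column $\varphi$ with $\M((\|E_j\varphi\|)_{j<n})\ge M_n/m$. We apply the scalar case to this column.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from the upper bound in Lemma \ref{trunc}, Lemma \ref{crit}(i) and Lemma \ref{exist}.

If \eqref{M} fails, Lemma \ref{trunc} shows that the seminorms $\tau_n\Theta_n$ are not uniformly bounded on the Banach space of compact self-adjoint operators. By the Banach--Steinhaus theorem there is $Y$ in this space, of norm $1$, with $\sup_n\tau_n\Theta_n(Y)=\infty$. Since $\Theta_n(I)\le\tau_0$, the same is true of $I+\varepsilon Y$. By Lemma \ref{crit}(ii), $\Lambda_P^1$ violates the Hille--Yosida estimate for every algebraic solution. As $\Lambda_P-\Lambda_P^1$ is bounded, neither operator is a generator, which proves (b).

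The same arguments, with $\Theta_n$ in place of $\tau_n\Theta_n$ and Lemma \ref{crit}(iii), prove (c).
\end{proof}

Corollary \ref{cor} rests on the following fact about sequences.

\begin{lemma}\label{seq}
{\rm(i)} If $\tau_n^2\log n$ is bounded, then \eqref{M} holds.

{\rm(ii)} Let $a_j\le C_0j^{-\delta}$ for $j\ge1$, with $\delta>0$. For every sufficiently large $n$ with $\tau_n\ge n^{-\delta/4}$ there is $n'>n$ such that
\[
\tau_{n'}\ge\tau_n/2,\qquad \M(a\mathbf 1_{[n,n')})\ge c\,\tau_n\log n .
\]
In particular, \eqref{M} then implies that $\tau_n^2\log n$ is bounded.
\end{lemma}

\begin{proof}
(i) By \eqref{MR} and summation by parts,
\[
M_n^2\le C+C\sum_{1\le j<n}\tau_j^2\,\frac{\log(j+2)}j\le C\log n,\qquad n\ge2 .
\]

(ii) Put $\sigma=C_0n^{-\delta}$, and let $n'$ be the largest integer with $\tau_{n'}^2\ge\tau_n^2/2$. Then $\sum_{n\le j<n'}a_j^2\ge\tau_n^2/2-\sigma^2$. Cut $[n,n')$ into consecutive intervals $J_0,\dots,J_{R-1}$, on each of which $\sum a_j^2\in[\sigma^2,2\sigma^2]$, and a remainder on which $\sum a_j^2<\sigma^2$. For large $n$,
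\[
R\ge\frac{\tau_n^2}{8\sigma^2}\ge n^\delta .
\]
There is a contraction of $\ell^2$ which sends each $a\mathbf 1_{J_r}$ to $\sigma\delta_r$ and vanishes on the orthogonal complement of these vectors. Composing with it in \eqref{Mdef} and using \eqref{MR}, we get
\[
\M(a\mathbf 1_{[n,n')})\ge\sigma\M(\mathbf 1_{[0,R)})\ge c\,\tau_n\log n .
\]
Thus $\tau_{n'}M_{n'}\ge c\,\tau_n^2\log n$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $2^n\le\mu<2^{n+1}$ we have
\[
c\,\tau_n\le\|\Phi_\mu\|\le\tau_{\lfloor n/2\rfloor}+C2^{-n/2}.
\]
Hence \eqref{LL} is equivalent to the boundedness of $\tau_n^2\log n$. Now use Lemma \ref{seq} and \eqref{at}.
\end{proof}

\begin{remark}\label{rem}\rm
If $A$ is negative definite, we may take $K_0=0$ and $F=0$. Expanding in the eigenvectors $e_i$ gives, for $m=1$,
\[
\int_0^\infty|B_2^*e^{At}y|\,dt\le\sum_i|(A^{-1}B_2,e_i)|\,|(y,e_i)|\le C\|y\|,
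\]
which is \eqref{strong}. So, for $\gamma>\|G_0\|$, the systems in Theorem \ref{main}(b) satisfy every hypothesis of \cite[Theorem 3.1]{M1} except \eqref{L1}. In particular, \eqref{L1} cannot be replaced by $L^1$-admissibility of $B_2^*$ along individual orbits.
\end{remark}

\section{The case of a local observation}\label{Local}

Let $\Omega\subset\R^N$ be a bounded smooth domain and $H=L^2(\Omega)$. Let $A$ be self-adjoint and bounded above, with form domain $H_0^1(\Omega)$. Then
\begin{equation}\label{form}
c\|\nabla y\|_2\le\|L^{1/2}y\|_2\le C\|\nabla y\|_2,\qquad y\in H_0^1(\Omega).
\end{equation}
This covers the operators $\Delta+\lambda|x|^{-2}+a(x)$ with subcritical $\lambda$ considered in \cite{M1}. There, $Q$ is the multiplication by a characteristic function. For such weights $\Theta_n$ reduces to a paraproduct.

\begin{lemma}\label{para}
If $Qy=\rho y$ with $\rho\in L^\infty(\Omega)$, then $\sup_n\Theta_n(Q)<\infty$.
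\end{lemma}

\begin{proof}
Extend all functions by zero, and let $E_k$ vanish on $L^2(\R^N\setminus\Omega)$. For $j\ge1$, let $\Pi_j$ be the averaging over dyadic cubes of side $h_j=2^{-\lfloor j/2\rfloor}$. Put $\Pi_0=0$ and $R_j=\Pi_{j+1}-\Pi_j$. The $R_j$ are mutually orthogonal projections with sum $I$. We claim that
\begin{equation}\label{ao}
\|R_jE_k\|=\|E_kR_j\|\le C2^{-|j-k|/6}.
\end{equation}
For $j\ge k$ this follows from the Poincar\'e inequality on cubes and \eqref{form}. For $j<k$, let $g=R_jg$, which is constant on the cubes of side $h=h_{j+1}$. Let $\Sigma$ be the union of their faces and of $\R^N\setminus\Omega$, and put $\theta=\min\{1,\eta^{-1}\operatorname{dist}(\cdot,\Sigma)\}$, with $0<\eta\le h$. Then $\theta g\in H_0^1(\Omega)$ and $\|\nabla(\theta g)\|_2\le\eta^{-1}\|g\|_2$. The set $\Omega\cap\{\theta<1\}$ occupies a fraction at most $C\eta/h$ of each cube. By \eqref{form},
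\[
\|E_kg\|_2\le C\big((\eta/h)^{1/2}+2^{-k/2}\eta^{-1}\big)\|g\|_2 .
\]
The choice $\eta=2^{(j-k)/3}h$ gives \eqref{ao}.

Let $\varphi$ be a column of $\Phi$. Since $E_{[k,n)}=E_{<n}-E_{<k}$, it suffices to show that $\|E_k(\rho E_{<k}\varphi)\|_2$ is square summable in $k$. By \eqref{ao},
\[
\|(E_{<k}-\Pi_k)\varphi\|_2=\|(I-\Pi_k)E_{<k}\varphi-\Pi_kE_{\ge k}\varphi\|_2\le C\sum_l2^{-|l-k|/6}\|E_l\varphi\|_2,
\]
which is square summable. So we may replace $E_{<k}\varphi$ by $\Pi_k\varphi$. Next,
\begin{align*}
\|E_k(\rho\Pi_k\varphi)\|_2&\le C\sum_j2^{-|j-k|/6}\big(\|R_j(\rho\Pi_j\varphi)\|_2+\|(\Pi_k-\Pi_j)\varphi\|_2\big)\\
&\le C\sum_j2^{-|j-k|/6}\big(\|(R_j\rho)\,\Pi_j\varphi\|_2+\|R_j\varphi\|_2\big).
\end{align*}
For every dyadic cube $D$, orthogonality gives $\sum_{j\ge1,\ h_j\le\operatorname{side}D}\int_D|R_j\rho|^2\le\|\rho\|_\infty^2|D|$. Under this condition the dyadic Carleson embedding theorem (see \cite{Per}) states that
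\[
\sum_{j\ge1}\|(R_j\rho)\,\Pi_j\varphi\|_2^2\le C\|\rho\|_\infty^2\|\varphi\|_2^2 .
\]
Young's inequality for sequences completes the proof.
\end{proof}

Combining Lemmas \ref{exist}, \ref{crit} and \ref{para}, we obtain the following result.

\begin{theorem}\label{local}
Let $A$ be as above, and let $C_1^*C_1$ be the multiplication by a bounded function. Then, for every $B_2\in\Lin(\R^m,(D(A))')$, hypotheses $(h_1)$--$(h_4)$ imply the existence of a synthesis with bounded gain.
\end{theorem}

For these operators, the weights \eqref{weight} in Theorem \ref{main} therefore cannot be multiplication operators. There is a similar contrast in Kato's square root problem, whose abstract form is false \cite{McI}.

\section{Control through the pole of a Hardy potential}\label{Pole}

Let $\Omega\subset\R^N$, $N>3$, be a bounded smooth domain containing $0$. We use the Hardy inequality $H_N\||x|^{-1}y\|_2^2\le\|\nabla y\|_2^2$ on $H_0^1(\Omega)$, where $H_N=(N-2)^2/4$. For $\lambda<H_N$, the more singular radial solution of $\Delta d+\lambda|x|^{-2}d=0$ is square integrable near $0$ exactly when $\lambda>H_N-1$. Its coefficient can then serve as a control, as in the one-dimensional problem of \cite{Bic}. We work at the endpoint, with logarithmic corrections of the kind known from the study of essential self-adjointness \cite{NN}.

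Fix $\beta>1/2$, write $\ell=\log(1/|x|)$, and put, for $|x|<r_0$,
\[
h(\ell)=\ell^{-1/2}(\log\ell)^{-\beta},\qquad d(x)=|x|^{-N/2}h(\ell),\qquad V=-\Delta d/d .
\]
A direct computation gives
\[
|x|^2V=H_N-1-\frac{2h'+h''}h=H_N-1+\frac1\ell+\frac{2\beta}{\ell\log\ell}+O(\ell^{-2}).
\]
Set $V=(H_N-1)|x|^{-2}$ for $|x|\ge r_0$. We take $r_0$ so small that the ball $\{|x|\le r_0\}$ lies in $\Omega$ and $0\le V\le(H_N-\frac12)|x|^{-2}$. Then $A=\Delta+V$, defined by its form on $H_0^1(\Omega)$, is negative definite, has compact resolvent and satisfies \eqref{form}.

Let $d_0$ be the product of $d$ and a smooth cut-off supported in $\{|x|<r_0\}$ and equal to $1$ near $0$. For small $r$,
\begin{equation}\label{mass}
\int_{|x|<r}d_0^2\,dx=c\,\big(\log\log(1/r)\big)^{1-2\beta},
\end{equation}
so $d_0\in L^2(\Omega)$. We consider the system
\begin{equation}\label{heat}
\begin{aligned}
&y_t-\Delta y-Vy=B_1w&&\text{in }(0,\infty)\times(\Omega\setminus\{0\}),\\
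&y(t)-u(t)d_0\in H_0^1(\Omega)&&\text{for }t>0,
\end{aligned}
\end{equation}
with scalar $u$. The function $g=(\Delta+V)d_0$, computed in $\Omega\setminus\{0\}$, is bounded. As usual in boundary control, we interpret \eqref{heat} as $y'=A(y-ud_0)+ug+B_1w$. This is \eqref{sys} with
\[
B_2u=u\,(g-Ad_0),\qquad \Phi=d_0+L^{-1}(g-\omega d_0).
\]

\begin{lemma}\label{profile}
For $j,n\ge2$ we have
\[
a_j\le Cj^{-1/2}(\log j)^{-\beta},\qquad c(\log n)^{1/2-\beta}\le\tau_n\le C(\log n)^{1/2-\beta}.
\]
\end{lemma}

\begin{proof}
Since $\|E_{\ge j}(\Phi-d_0)\|_2\le C2^{-j}$, we may replace $\Phi$ by $d_0$ and consider only large indices. Let $r=2^{-j/2}$. With a cut-off at scale $r$, split $d_0=d_1+d_2$, where $d_1$ is supported in $\{|x|\le2r\}$ and $d_2$ in $\{|x|\ge r\}$. The Hardy inequality and integration in polar coordinates give
\[
\|d_1\|_{H^{-1}}\le C\||x|d_1\|_2\le Cr\,h(\log(1/r)),\qquad \|\nabla d_2\|_2\le Cr^{-1}h(\log(1/r)).
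\]
By \eqref{form},
\[
\|E_jd_0\|_2\le C\big(r^{-1}\|d_1\|_{H^{-1}}+r\|\nabla d_2\|_2\big)\le Cj^{-1/2}(\log j)^{-\beta}.
\]
Summation gives the upper bound for $\tau_n$. On the ball $D=\{|x|<2^{-n}\}$, the Hardy inequality and \eqref{form} yield
\[
\|E_{<n}d_0\|_{L^2(D)}\le C2^{-n}\|\nabla E_{<n}d_0\|_2\le C2^{-n/2}.
\]
Hence $\|E_{\ge n}d_0\|_2\ge\|d_0\|_{L^2(D)}-C2^{-n/2}$, and \eqref{mass} gives the lower bound.
\end{proof}

\begin{theorem}\label{hardy}
For system \eqref{heat}, condition \eqref{L1} fails for every $\beta>1/2$. Moreover:

{\rm(a)} If $\beta>3/2$, then $(h_1)$--$(h_4)$ imply the existence of a synthesis with bounded gain.

{\rm(b)} If $1\le\beta\le3/2$, then $(h_1)$--$(h_4)$ imply the existence of a synthesis, but there are weights \eqref{weight} for which no synthesis has bounded gain.

{\rm(c)} If $1/2<\beta<1$, there are weights \eqref{weight} for which no synthesis exists for any $B_1$ and $\gamma$, although $F=0$ solves the $H^\infty$-problem for all $\gamma>\|G_0\|$.
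\end{theorem}

\begin{proof}
By Lemma \ref{profile}, $\tau_n^2\le Cn^{-1/2}\sum_{j\ge n}a_j$, and the lower bound for $\tau_n$ forces $a\notin\ell^1$. So \eqref{L1} fails, by \eqref{at}. By Lemmas \ref{seq} and \ref{profile}, \eqref{M} holds if and only if $(\log n)^{2-2\beta}$ is bounded, that is, $\beta\ge1$.

If $\beta>3/2$, then $\sum a_j^2\log^2(j+2)<\infty$, so $M_n$ is bounded by \eqref{MR}. If $\beta\le3/2$, then $\tau_n\log n\ge c$. Lemma \ref{seq}(ii) gives infinitely many disjoint intervals $J$ with $\M(a\mathbf 1_J)\ge c$, so $M_n\to\infty$ by \eqref{super}. The three assertions now follow from Theorem \ref{main}.
\end{proof}

In this family $\|(\mu-A)^{-1}B_2\|$ is comparable to $(\log\log\mu)^{1/2-\beta}$. Part (c) thus shows that the exponent $1/2$ in \eqref{LL} cannot be lowered.

\section{A non-self-adjoint system with one control}\label{Nonsa}

We finally show that self-adjointness is essential in Theorem \ref{main}. Fix $\alpha\in(1/2,1)$ and choose
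\begin{equation}\label{rs}
0<r<\tfrac12,\qquad 0<s<\alpha-\tfrac12,\qquad 1+r+s>2\alpha .
\end{equation}
This is possible because $\alpha<1$.

Let $\mathcal H$ be the Hardy space of power series in $\zeta$ with real, square summable coefficients. For $|\nu|<1/2$, the functions $e_j^\nu=(1-\zeta)^\nu\zeta^j$, $j\ge0$, form a Schauder basis of $\mathcal H$, with norms independent of $j$. Indeed, they are complete because $(1-\zeta)^\nu$ is outer, and the Fourier partial sums are uniformly bounded in $L^2(|1-e^{i\theta}|^{2\nu}d\theta)$, see \cite{Bab}.

Let $L_\nu$ be the diagonal operator $e_j^\nu\mapsto2^je_j^\nu$, with its maximal domain. For $\re\mu\ge0$, the null sequence $(\mu+2^j)^{-1}$ has total variation at most $C/(1+|\mu|)$. Summation by parts gives the same bound for $\|(\mu+L_\nu)^{-1}\|$, and $L_\nu^{-1}$ is compact. Thus $-L_\nu$ generates a compact, exponentially stable analytic semigroup.

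Let $g=(1-\zeta)^{\alpha-1}=\sum g_j\zeta^j$. Its coefficients are positive, decreasing and comparable to $(j+1)^{-\alpha}$, and $g_{j+1}/g_j\to1$. By \eqref{rs}, both $g$ and $(1-\zeta)^{-s}g=\sum g_je_j^{-s}$ belong to $\mathcal H$. We take $\omega=0$ and
\begin{gather*}
H=\mathcal H^3,\qquad -A=L=L_r\oplus L_0\oplus L_{-s},\qquad \Phi=(0,\ g,\ (1-\zeta)^{-s}g),\\
B_2u=uL\Phi,\qquad Z=\mathcal H\times\R,\qquad C_1y=(y_1+y_2,0),\qquad D_1u=(0,u).
\end{gather*}
For any bounded $B_1$ and $\gamma>\|G_0\|$, hypotheses $(h_1)$--$(h_4)$ hold with $K_0=0$ and $F=0$. Since $g_j$ and the Taylor coefficients of $e_j^0$ and $e_j^{-s}$ are nonnegative,
\[
\int_0^\infty|B_2^*e^{A^*t}y|\,dt\le\sum_jg_j\big(|(e_j^0,y_2)|+|(e_j^{-s},y_3)|\big)\le\|\Phi\|\,\|y\|,
\]
so \eqref{strong} holds too. Moreover,
\begin{equation}\label{alpha}
\|B_2^*e^{A^*t}\|=\|Le^{-tL}\Phi\|\le C\sum_j\frac{2^je^{-2^jt}}{(j+1)^\alpha}\le\frac C{t\,|\log t|^\alpha},\qquad 0<t<\tfrac12 .
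\end{equation}

\begin{theorem}\label{nonsa}
For every $\alpha\in(1/2,1)$, the above system satisfies \eqref{alpha} and has no synthesis, for any $B_1$ and $\gamma$. Consequently, for every $p>1$, Theorem 3.1 of \cite{M1} becomes false if \eqref{L1} is replaced by
\[
\int_0^1\big(t\|B_2^*e^{A^*t}\|\big)^p\,\frac{dt}t<\infty .
\]
\end{theorem}

\begin{proof}
Suppose that a synthesis exists, and apply Lemma \ref{factor}. Let $f_j=(e_j^r,0,0)$, so that $Lf_j=2^jf_j$. Write $(1-\zeta)^r=1-\sum_{l\ge1}p_l\zeta^l$, where $p_l>0$ and $\sum p_l=1$. By dominated convergence, as $j\to\infty$,
\[
\frac{(Qf_j,\Phi_{2^j})}{g_j}=\frac12-\sum_{l\ge1}p_l\,\frac{2^l}{1+2^l}\,\frac{g_{j+l}}{g_j}\ \longrightarrow\ \frac12-\sum_{l\ge1}p_l\,\frac{2^l}{1+2^l}\le-\frac16 .
\]
By \eqref{Psmall}, $\|(Q_P-Q)f_j\|\le C\|Pf_j\|\le C2^{-j/2}$. Hence \eqref{eig} gives $S(2^j)Kf_j\le-g_j/7$ for large $j$. On $(0,\infty)$ the function $S$ is real and continuous, with $1\le|S|\le C$. So, for large $j$, the numbers $Kf_j$ have the same sign and $|Kf_j|\ge cj^{-\alpha}$.

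Take $\mu=2^n$ with $n$ large, and $f=\sum_{j<n}f_j$. Then
\begin{gather*}
|\mu K(\mu+L)^{-1}f|=\Big|\sum_{j<n}\frac{2^n}{2^n+2^j}Kf_j\Big|\ge cn^{1-\alpha},\\
\|f\|^2\le C\int_0^\pi\theta^{2r}\min\{n,\theta^{-1}\}^2d\theta\le Cn^{1-2r}.
\end{gather*}
The third component of $\Phi_\mu$ is
\[
(1-\zeta)^{-s}\sum_k\frac{2^k}{2^k+2^n}\,g_k\zeta^k .
\]
The coefficients of $(1-\zeta)^{-s}$ are positive and comparable to $(l+1)^{s-1}$. Keeping only the terms with $n\le k\le2n$, we see that each Taylor coefficient of this component with index in $[2n,3n]$ is at least $cn^{s-\alpha}$. Thus $\|\Phi_\mu\|\ge cn^{1/2+s-\alpha}$. Now \eqref{res} and \eqref{rs} yield
\[
\|\mu(\mu-\Lambda_P^1)^{-1}\|\ge c\,n^{1+r+s-2\alpha}-C\to\infty ,
\]
which contradicts the Hille--Yosida estimate. For the last assertion, choose $\alpha>1/p$.
\end{proof}

The bound \eqref{alpha} with $\alpha>1$ implies \eqref{L1}, so the critical exponent on this scale is $1$. We do not decide the case $\alpha=1$ for non-self-adjoint $A$, nor the exact condition for self-adjoint $A$ with more than one control.

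\end{document}
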